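# A Tight Factor of Two for Hardware-Independent Data Departure over a Fading Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much energy is lost when delay-limited data are allocated to the epochs of a fading channel without knowledge of the transmitter hardware, so that only the timing inside each epoch adapts to it. Arrivals, deadlines, channel gains and any peak-power limit are known in advance, rates follow the Shannon formula, and on-off switching is free. For a single-antenna link, we show that the water-filling allocation designed for an ideal transmitter uses at most twice the minimum energy, simultaneously for all hardware whose efficiency is non-decreasing in the transmit-power. Even if the only unknown is a constant circuit power, no fixed number of allocations guarantees a factor below two. In that model, without a peak limit, a factor $1+\varepsilon<2$ takes $\Theta(\log\log\Gamma/\log\frac1{1-\varepsilon})$ allocations in the worst case as the dynamic range $\Gamma$ of the gains grows. With $M$ eigenmodes and consumption determined by the total transmit-power, the best factor is exactly $M+1$. With two or more time-sharing receivers and an unknown circuit power, it is $\Theta(\log\Gamma/\log\log\Gamma)$.

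## I. Introduction

Minimum-energy delivery of packets with strict deadlines is well understood when all consumed energy is radiated. Over a time-invariant channel, the optimal data departure curve is the lazy schedule of [2], or more generally the taut string of [3]. Over a fading channel, it follows from multi-level water-filling [4].

A real transmitter also spends circuit power, and its amplifier is typically less efficient at low output. Both effects favor on-off transmission [5]–[8]. For packets with deadlines and a constant circuit power, Nan, Chen, Wang and Ni [1] found the optimal schedule. They observed that on a time-invariant channel it suffices to *clip* the ideal schedule: every epoch keeps its data, and slow transmissions are compressed into bursts at the energy-efficiency (EE) maximizing rate. One allocation of data to epochs is therefore optimal for every circuit power. Under fading this separation fails, and the algorithm of [1] recomputes the allocation for each circuit power. This raises the question of how much the separation can cost.

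The closest invariance results are exact ones. Extending Veinott [9], Schoot Uiterkamp, Gerards and Hurink [10] showed that under submodular constraints one vector minimizes $\sum_n L_nf(\Phi_n/L_n+b_n)$ for all convex $f$. This covers fading without circuit power, and circuit power without fading, but not the two together. Yu and Cioffi [11] bounded the loss from simplifying water-filling for an ideal transmitter. The idea of one solution for many cost functions appears in network design [12], and small sets of solutions, called portfolios, are studied in [13]. To our knowledge, no constant-factor guarantee was known for a hardware-independent allocation under fading.

In this paper, we settle the question for offline scheduling with Shannon rates and free switching. On a single-antenna link, the ideal allocation loses at most a factor of two for any hardware with non-decreasing efficiency. For the model of [1], we sharpen this bound when the circuit power is underestimated rather than ignored. The sharper bound helps determine, asymptotically and up to an absolute constant, how many allocations are needed for any factor below two. We also find the worst-case loss with several antennas, and its order with several receivers.

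Section II gives the models, and Section III treats the single-antenna link. Section IV considers multiple antennas and receivers. Section V works through a numerical example, and Section VI concludes. The proofs are in the Appendix.

## II. System Models

As in [1], time is divided into $N$ epochs, within which neither the channel nor the data state changes. Epoch $n$ has length $L_n>0$, channel coefficient $h_n\ne0$ and noise level $\nu_n:=1/|h_n|^2$. A transmit-power $p$ supports the rate

$$C_n(p)=\log(1+p/\nu_n).\tag{1}$$

Logarithms are natural. Let $P_n:=C_n^{-1}$, and call $w_n(p):=1/C_n'(p)=\nu_n+p$ the *water-level*. The power may not exceed a known limit $\bar P\in(0,\infty]$. The *dynamic range* is $\nu_{\max}/\nu_{\min}$.

### A. Data Arrivals, Deadlines and Departures

Burst $i$ has size $a_i>0$ and may be sent in the epochs between its arrival and its deadline. Let $G:=\sum_ia_i$. An *assignment* consists of amounts $z_{in}\ge0$, supported on the allowed epochs, with $\sum_nz_{in}=a_i$. Its *departure* is the vector $\Phi$ with $\Phi_n=\sum_iz_{in}$, which fixes the data departure curve at the epoch boundaries.

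Let $\mathcal F$ be the set of departures with $P_n(\Phi_n/L_n)\le\bar P$ for all $n$, and assume it is nonempty. The causality and deadline constraints of [1] are the special case in which deadlines follow the order of arrival.

### B. Hardware Power Consumption

A *hardware law* $\Psi$ gives the power consumed while radiating $p$, with $\Psi(0)=0$. We call it *admissible* if $\Psi(p)/p$ is positive and non-increasing for $0<p\le\bar P$. Examples are the laws $\rho+\gamma p^\alpha$ with $0<\alpha\le1$ used in [8]. A constant baseline power would only reduce the ratios below, so we omit it.

The least average consumption that sustains an average rate $x$ in epoch $n$ is

$$f_n(x):=\inf\Big\{\sum_k\theta_k\Psi(q_k):\ \sum_k\theta_kC_n(q_k)=x\Big\},\tag{2}$$

where the finitely many time shares $\theta_k\geq 0$ sum to one and $0\le q_k\le\bar P$. Shortening all transmissions proportionally shows that $f_n$ is non-decreasing. Define

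$$E_\Psi(\Phi):=\sum_nL_nf_n(\Phi_n/L_n),\qquad E^*_\Psi:=\inf_{\Phi\in\mathcal F}E_\Psi(\Phi).$$

The *ideal departure* $\Phi^0$ is the unique minimizer of $\sum_nL_nP_n(\Phi_n/L_n)$ over $\mathcal F$. It is the water-filling solution and does not depend on $\Psi$.

The *circuit-power model* of [1] has $\bar P=\infty$ and $\Psi(p)=p+\rho$ for $p>0$, where $\rho\ge0$. In this model we write $f_{\rho,n}$, $E_\rho$ and $E_\rho^*$. The least energy per nat at noise level $\nu$ is

$$w_{ee}(\nu,\rho):=\inf_{r>0}\frac{\nu(e^r-1)+\rho}{r}.$$

It is strictly increasing in both arguments. Differentiation shows that it is the unique $w\ge\nu$ with

$$w\log(w/\nu)-w+\nu=\rho,\tag{3}$$

and that the EE-maximizing rate is $r_{ee}=\log(w_{ee}/\nu)$. The best strategy in an epoch is on-off transmission at rate $r_{ee}$ if $x\le r_{ee}$, and constant transmission otherwise [1], [5]. Thus $f_{\rho,n}(x)$ equals $w_{ee}(\nu_n,\rho)x$ in the first case and $P_n(x)+\rho$ in the second. It is convex, with

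$$f'_{\rho,n}(x)=\max\{w_{ee}(\nu_n,\rho),\ \nu_ne^x\}.\tag{4}$$

In particular, $E_\rho(\Phi^0)$ is the energy of the clipped ideal schedule.

## III. Single-Antenna Fading Link

### A. Data Exchange and the Price of a Water-Level

We start with a standard exchange property of network flows. Let $\mathbf e_n$ be the $n$th unit vector.

**Lemma 1.** *For $\Phi,\Phi'\in\mathcal F$, let $U:=\{n:\Phi_n>\Phi'_n\}$ and $V:=\{m:\Phi_m<\Phi'_m\}$. There are amounts $\delta_{nm}\ge0$, for $n\in U$ and $m\in V$, with*

$$\sum_m\delta_{nm}=\Phi_n-\Phi'_n,\qquad\sum_n\delta_{nm}=\Phi'_m-\Phi_m.$$

*Whenever $\delta_{nm}>0$, both $\Phi+t(\mathbf e_m-\mathbf e_n)$ and $\Phi'-t(\mathbf e_m-\mathbf e_n)$ lie in $\mathcal F$ for small $t>0$.*

*Proof:* See Appendix A.

Next, we give each water-level $w$ the *price*

$$\pi(w):=\inf_{0<q\le\bar P}\frac{\Psi(q)}{\log(1+q/w)}.$$

This is the least energy per nat on a fictitious channel whose noise level is $w$. It is non-decreasing in $w$.

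**Lemma 2.** *Let $\Psi$ be admissible, let $x$ and $y$ be achievable average rates in epoch $n$, and let $w:=w_n(P_n(x))$.*

*(i) If $y<x$, then $f_n(x)-f_n(y)\le(x-y)\pi(w)$.*

*(ii) If $y>x$, then $(y-x)\pi(w)\le f_n(y)$.*

*Proof:* See Appendix B.

Lemma 2 says that data can be added below a water-level for at most its price per nat. Conversely, a schedule that exceeds the level already spends at least that price for each excess nat.

### B. One Departure for All Hardware

Consider the policy that first computes $\Phi^0$ and then lets the hardware deliver $\Phi^0_n$ in epoch $n$ as cheaply as it can.

**Theorem 1.** *Under the rate formula (1), for all arrivals, deadlines, channel gains and peak limits with $\mathcal F\neq\emptyset$, and for every admissible $\Psi$,*

$$E_\Psi(\Phi^0)\le2E^*_\Psi.$$

*Proof:* See Appendix B.

Any competing departure can only move data of $\Phi^0$ toward equal or higher water-levels. By Lemma 2, what it saves where the data leave is at most what it spends where they arrive.

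The exact results of [1] hold for any increasing, strictly convex power-rate function, but Theorem 1 does not. Take $P_n(r)=r^2/|h_n|^2$, one nat of data, and two epochs with $(L_n,|h_n|^2)=(1,\gamma)$ and $(\gamma^2,1)$, where $\gamma>1$.

- If $\Phi_1\ge1/2$, then $E_0(\Phi)\ge1/(4\gamma)$, whereas $E_0^*\le1/\gamma^2$.
- If $\Phi_2\ge1/2$, then $E_1(\Phi)\ge1$, whereas $E_1^*\le2/\sqrt\gamma$.

Hence every departure suffers an unbounded loss as $\gamma\to\infty$.

### C. Underestimated Circuit Power

Suppose now that the departure was optimized for a circuit power $\sigma$ below the true value $\rho$. Let $\xi(\rho):=E^*_\rho/\rho$, with $\xi(0):=\infty$. Since $E_\rho^*$ is an infimum of affine functions of $\rho$ with non-negative coefficients, $\xi$ is continuous and non-increasing on $(0,\infty)$.

**Theorem 2.** *In the circuit-power model, let $0\le\sigma<\rho$ and let $\Phi^\sigma$ minimize $E_\sigma$. Then*

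$$E_\rho(\Phi^\sigma)\le\Big(2-\frac{\xi(\rho)}{\xi(\sigma)}\Big)E^*_\rho\le\Big(2-\frac\sigma\rho\Big)E_\rho^*.$$

*Proof:* See Appendix C.

The first bound is much stronger than the second for large circuit powers, where $\xi(\rho)$ decays only like $1/\log\rho$.

### D. Number of Departures Needed to Beat Two

A scheduler could store several departures and select one after $\rho$ is revealed. Following [13], call a subset of $\mathcal F$ a *$(1+\varepsilon)$-portfolio* if, for every $\rho\ge0$, it contains a $\Phi$ with $E_\rho(\Phi)\le(1+\varepsilon)E^*_\rho$. Let $K(\varepsilon,\Gamma)$ be the size of a smallest such portfolio, maximized over instances with dynamic range at most $\Gamma$.

**Theorem 3.** *In the circuit-power model, let $0<\varepsilon<1$ and $\ell:=\log\frac1{1-\varepsilon}$. For all $\Gamma>1$,*

$$K(\varepsilon,\Gamma)\le2+\frac1\ell\log\frac{8(1+2\log\Gamma)}{\varepsilon^3}.$$

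*For fixed $\varepsilon$ and $\Gamma\to\infty$, even with a single burst and a single deadline,*

$$K(\varepsilon,\Gamma)\ge\Big(\frac1{12}-o(1)\Big)\frac{\log\log\Gamma}{\ell}.$$

*Proof:* See Appendix D.

The factor two is thus a threshold. One departure attains it for all admissible hardware. No bounded number of departures attains a smaller constant, even when only the circuit power is unknown.

## IV. Generalization to Multiple Antennas and Receivers

Suppose first that each epoch offers between one and $M$ parallel Gaussian eigenmodes. Let $C_n(p)$ be their water-filling capacity under total transmit-power $p$, and let the consumption be $\Psi(p)$. The water-level $w_n(p)=1/C_n'(p)$ has slope $1/k$ while $k$ modes are active. Hence

$$\frac{q-p}M\le w_n(q)-w_n(p)\le q-p,\qquad 0\le p\le q.\tag{5}$$

**Theorem 4.** *With at most $M$ eigenmodes per epoch, $E_\Psi(\Phi^0)\le(M+1)E^*_\Psi$ for every admissible $\Psi$. For every $c<M+1$, there is a two-epoch instance of the circuit-power model in which no departure satisfies $E_\rho(\Phi)\le cE^*_\rho$ for all $\rho\ge0$.*

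*Proof:* See Appendices B and E.

Suppose instead that a single-antenna transmitter serves several receivers, one at a time. Each burst has one addressee, and each receiver has its own gain in each epoch. A departure now specifies the data for each receiver in each epoch. The energy $E_\rho(\Phi)$ is minimized over the time shares inside the epochs, and $\Phi^0$ is any minimizer of $E_0$. The dynamic range is taken over all receivers and epochs.

**Theorem 5.** *In the circuit-power model with any number of time-sharing receivers and dynamic range at most $\Gamma$, where $\Gamma\ge3$,*

$$E_\rho(\Phi^0)\le\frac{3\log\Gamma}{\log\log\Gamma}\,E^*_\rho\quad\text{for all }\rho\ge0.$$

*As $\Gamma\to\infty$, there are instances with two receivers and two epochs in which every departure loses a factor $\Omega(\log\Gamma/\log\log\Gamma)$ for some $\rho$.*

*Proof:* See Appendix F.

The constant factor is lost because the circuit power can change which receiver should be given a good epoch.

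## V. Numerical Results

Consider $G=7.5$ nats and two epochs with $(L_1,|h_1|^2)=(1,e^5)$ and $(L_2,|h_2|^2)=(24,1)$. The dynamic range is about 22 dB. Water-filling gives the level $e^{0.1}$ and $\Phi^0=(5.1,2.4)$.

For $\rho=2e^3+1\approx41.2$, equation (3) gives $w_{ee}\approx6.93$ in the first epoch and $w_{ee}=e^3$ in the second. By (4), the optimal departure is then $(7.5,0)$. The formulas of Section II give the following energies.

| Policy | Ideal circuit | $\rho\approx41.2$ |
|---|---|---|
| $\Phi^0$, always on | 3.62 | 1032.9 |
| $\Phi^0$, clipped | 3.62 | 83.6 |
| $(7.5,0)$ | 12.18 | 53.3 |

Clipping reduces the loss of the ideal schedule from a factor of 19.4 to 1.57. In the other direction, the departure designed for $\rho\approx41.2$ loses a factor of 3.36 on an ideal circuit. The factor two therefore does not extend to an overestimated circuit power.

## VI. Conclusion

We showed that, on a single-antenna fading link with Shannon rates and free switching, offline data allocation can be separated from admissible hardware at a worst-case cost of exactly a factor of two. For an unknown circuit power, any smaller factor requires a portfolio whose worst-case size is doubly logarithmic in the dynamic range. The loss becomes $M+1$ with $M$ eigenmodes and is unbounded with two receivers. The leading constant in Theorem 3 remains open, as do versions with wake-up costs or causal channel knowledge.

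## Appendix

### A. Proof of Lemma 1

Let $z$ and $z'$ be assignments for $\Phi$ and $\Phi'$. Form a network whose nodes are the bursts and the epochs. If $z_{in}>z'_{in}$, send $z_{in}-z'_{in}$ from epoch $n$ to burst $i$. If $z_{in}<z'_{in}$, send $z'_{in}-z_{in}$ from $i$ to $n$.

Flow is conserved at every burst, and epoch $n$ has net outflow $\Phi_n-\Phi'_n$. The flow therefore decomposes into directed cycles and directed paths from $U$ to $V$ [14]. Let $\delta_{nm}$ be the total flow on the paths from $n$ to $m$.

Along one such path, move every entry of $z$ toward $z'$ by a small $t$. This preserves the burst sizes and changes the departure by $t(\mathbf e_m-\mathbf e_n)$. Every entry stays between its values in $z$ and $z'$, and every epoch total stays between its values in $\Phi$ and $\Phi'$. The result is thus feasible. Moving $z'$ toward $z$ along the same path proves the other claim. ∎

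### B. Proofs of Lemma 2, Theorem 1 and the Upper Bound in Theorem 4

We work under (5), which (1) satisfies with $M=1$, and prove Lemma 2(ii) with right-hand side $Mf_n(y)$. Integrating $C_n'=1/w_n$ and using (5) gives, for $p\le q$,

$$\log\Big(1+\frac{q-p}{w_n(p)}\Big)\le C_n(q)-C_n(p)\le M\log\Big(1+\frac{q-p}{w_n(p)}\Big).\tag{6}$$

For the lemma, set $p:=P_n(x)$ and $w:=w_n(p)$.

*Part (i).* Fix $0<q\le\bar P$ and put $q':=\max\{p,q\}$. Take any time-sharing in (2) with average rate $y$. Raising every power below $p$ to $q'$ would make the average rate at least $x$. Doing so on a suitable fraction of those time shares makes it exactly $x$.

By admissibility, raising a power $Q<p$ to $q'$ increases consumption by at most $(1-Q/q')\Psi(q')$. We compare this with the gain in rate.

If $q\ge p$, then (6), $w_n(Q)\le w$ and concavity of the logarithm show that the gain is at least

$$\log\Big(1+\frac{q-Q}w\Big)\ge\Big(1-\frac Qq\Big)\log\Big(1+\frac qw\Big).$$

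If $q<p$, the gain is at least $(p-Q)/w$. The extra consumption per unit of gain is then at most $w\Psi(p)/p\le w\Psi(q)/q$.

In both cases, each unit of added rate costs at most $\Psi(q)/\log(1+q/w)$. Taking infima over the time-sharing and over $q$ proves (i).

*Part (ii).* Every allowed power $Q$ satisfies

$$\pi(w)\,(C_n(Q)-x)\le M\Psi(Q).$$

For $Q\le p$, the left side is non-positive. For $Q>p$, (6) gives $C_n(Q)-x\le M\log(1+Q/w)$, and the definition of $\pi$ applies. Averaging over any time-sharing of rate $y$ yields $(y-x)\pi(w)\le Mf_n(y)$.

*The energy bound.* Fix $\Phi'\in\mathcal F$ and apply Lemma 1 to $\Phi^0$ and $\Phi'$. Write $x_n:=\Phi_n^0/L_n$, $y_n:=\Phi'_n/L_n$ and $w_n^0:=w_n(P_n(x_n))=P_n'(x_n)$.

If $\delta_{nm}>0$, data of $\Phi^0$ can be moved from $n$ to $m$. Optimality of $\Phi^0$ then forces $w_n^0\le w_m^0$. Since $f_n(x_n)\le f_n(y_n)$ outside $U$,

$$
\begin{aligned}
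E_\Psi(\Phi^0)-E_\Psi(\Phi')&\le\sum_{n\in U}L_n(x_n-y_n)\pi(w_n^0)=\sum_{n,m}\delta_{nm}\pi(w_n^0)\\
&\le\sum_{n,m}\delta_{nm}\pi(w_m^0)=\sum_{m\in V}L_m(y_m-x_m)\pi(w_m^0)\le ME_\Psi(\Phi').
\end{aligned}
$$

Taking the infimum over $\Phi'$ completes the proof. ∎

### C. Proof of Theorem 2

The second inequality follows from $E_\rho^*\ge E_\sigma^*$, and the case $\sigma=0$ is Theorem 1. Let $\sigma>0$ and $\lambda:=\rho/\sigma$.

Apply Lemma 1 to $\Phi^\sigma$ and a minimizer $\Phi^\rho$ of $E_\rho$, with average rates $x_n$ and $y_n$, respectively. Put $u_n:=w_{ee}(\nu_n,\sigma)$ and $W_n:=w_{ee}(\nu_n,\rho)>u_n$. Whenever $\delta_{nm}>0$, optimality of the two departures and (4) give

$$\max\{u_n,\nu_ne^{x_n}\}\le\max\{u_m,\nu_me^{x_m}\},\tag{7}$$

$$\max\{W_m,\nu_me^{y_m}\}\le\max\{W_n,\nu_ne^{y_n}\}.\tag{8}$$

By convexity, the excess energy $D:=E_\rho(\Phi^\sigma)-E_\rho^*$ satisfies

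$$D\le\sum_{n,m}\delta_{nm}\big[f'_{\rho,n}(x_n)-f'_{\rho,m}(x_m)\big].\tag{9}$$

Call a pair $(n,m)$ *harmful* if its term in (9) is positive.

*Structure of a harmful pair.* By (7), $\nu_ne^{x_n}\le f'_{\rho,m}(x_m)$. A harmful pair must therefore have

$$W_n>f'_{\rho,m}(x_m)\ge\max\{W_m,\nu_ne^{x_n}\}.$$

Hence $\nu_n>\nu_m$, $u_n>u_m$ and $f_{\rho,n}(x_n)=W_nx_n$. Since $y_n<x_n$, inequalities (7) and (8) now imply

$$u_n\le\nu_me^{x_m}<\nu_me^{y_m}\le W_n.\tag{10}$$

Let $r_n:=\log(u_n/\nu_n)$, $R_n:=\log(W_n/\nu_n)$ and $t_n:=W_n/(\lambda u_n)$. The left side of (3) is convex in $w$ and vanishes at $w=\nu$. Consequently,

$$\frac{u_nr_n}\sigma=1+\frac{u_n-\nu_n}\sigma\ge1+\frac{W_n-\nu_n}\rho=\frac{W_nR_n}\rho,$$

so that $0<t_n\le r_n/R_n<1$.

Set $\bar y:=\log(W_n/\nu_m)$. At $\bar y$, the function $f_{\rho,m}$ has slope $W_n$ and value $W_n-\nu_m+\rho\ge W_n-\nu_n+\rho=W_nR_n$. By (10), $v:=\bar y-y_m\ge0$ and $0<y_m-x_m\le R_n-r_n-v$. The tangent at $\bar y$ then gives

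$$\frac{f_{\rho,m}(y_m)}{y_m-x_m}\ge\frac{W_n(R_n-v)}{R_n-r_n-v}\ge\frac{W_nR_n}{R_n-r_n}\ge\frac{W_n}{1-t_n}.\tag{11}$$

*Summation.* With all sums over harmful pairs, define

$$X:=\sum\delta_{nm}W_n,\qquad Y:=\sum\frac{\delta_{nm}W_n}{t_n},\qquad Z:=\sum\frac{\delta_{nm}W_n}{1-t_n}.$$

Then $D\le X$ by (9), and $Z\le E_\rho^*$ by (11).

Since $\lambda(p+\sigma)\ge p+\rho$, we have $\lambda f_{\sigma,k}\ge f_{\rho,k}$ in every epoch $k$. If $(n,m)$ is harmful, we have more precisely

$$\lambda f_{\sigma,n}(x_n)-f_{\rho,n}(x_n)\ge(\lambda u_n-W_n)x_n\ge0.$$

Summing over epochs and using $\sum_m\delta_{nm}\le L_nx_n$ gives

$$Y-X\le\lambda E^*_\sigma-E_\rho^*-D.$$

For $s\in[0,1]$ and $t\in(0,1)$, the Cauchy–Schwarz inequality gives $1\le s^2/t+(1-s)^2/(1-t)$. Hence $X\le s^2Y+(1-s)^2Z$. Combining these bounds with $X-D\ge0$,

$$D\le X-s^2(X-D)\le s^2(\lambda E_\sigma^*-E_\rho^*)+(1-s)^2E_\rho^*.$$

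At $s=E_\rho^*/(\lambda E_\sigma^*)=\xi(\rho)/\xi(\sigma)\le1$, the right side equals $(1-s)E^*_\rho$. ∎

### D. Proof of Theorem 3

We use two estimates. First,

$$w_{ee}(\nu,\rho)\ge\frac{\rho}{\log(\rho/\nu)}\qquad\text{for }\rho\ge e\nu.\tag{12}$$

This is immediate if $w_{ee}\ge\rho$. Otherwise, (3) gives $\rho\le w_{ee}\log(w_{ee}/\nu)\le w_{ee}\log(\rho/\nu)$.

Second, for every $k>0$,

$$E_\rho(\Phi^0)\le\frac{e^k-1}kE_0^*+\frac{\rho G}k.\tag{13}$$

Indeed, speed up every transmission of the ideal schedule that is slower than $k$ to the rate $k$. Its radiated energy per nat grows by a factor of at most $(e^k-1)/k$, and the total on-time becomes at most $G/k$.

**Upper bound.** Let $\rho_-:=\varepsilon^2E_0^*/(4G)$. Take $k=\varepsilon/2$ in (13) and use $(e^k-1)/k\le1+k$. For $\rho\le\rho_-$, this gives

$$E_\rho(\Phi^0)\le(1+\varepsilon)E_0^*\le(1+\varepsilon)E_\rho^*.$$

In particular, $\xi(\rho_-)\le8G/\varepsilon^2$.

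Next, write $W_{\min}:=w_{ee}(\nu_{\min},\rho)$ and $W_{\max}:=w_{ee}(\nu_{\max},\rho)$. Let $r_g$ and $r_b$ be the corresponding EE-maximizing rates. Inequalities (7) and (9) also hold for $\sigma=0$, where (7) reads $\nu_ne^{x_n}\le\nu_me^{x_m}$. Each bracket in (9) is then at most $W_{\max}-W_{\min}$. Since $E_\rho^*\ge GW_{\min}$, we obtain

$$E_\rho(\Phi^0)/E^*_\rho\le W_{\max}/W_{\min}.$$

By (3), $W_{\max}(r_b-1)=\rho-\nu_{\max}\le W_{\min}(r_g-1)$. Also, $r_g\le r_b+\log\Gamma$. Let $\rho_+$ be the circuit power at which $r_b=1+(\log\Gamma)/\varepsilon$. For $\rho\ge\rho_+$ we get $W_{\max}/W_{\min}\le1+\varepsilon$, so $\Phi^0$ again suffices. Moreover, $W_{\min}r_g\ge\rho$ gives $\xi(\rho_+)\ge\varepsilon G/(1+2\log\Gamma)$.

If $\rho_-<\rho_+$, partition $[\rho_-,\rho_+]$ into the intervals on which

$$(1-\varepsilon)^{j+1}<\xi(\rho)/\xi(\rho_-)\le(1-\varepsilon)^j,\qquad j=0,1,\dots$$

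At most $1+\ell^{-1}\log(8(1+2\log\Gamma)/\varepsilon^3)$ of them are nonempty. By continuity, each contains its left endpoint $\sigma$. By Theorem 2, $\Phi^\sigma$ is within $1+\varepsilon$ of the optimum throughout that interval. These departures and $\Phi^0$ form the required portfolio.

**Lower bound.** Choose an integer $d\ge1$ and a number $\mu\ge4$ as follows.

- If $\varepsilon\ge1/2$, let $d=1$ and $\mu=2/(1-\varepsilon)$. Then $\log\mu\le2\ell$.
- If $\varepsilon<1/2$, let $d=\lfloor1/(2\varepsilon)\rfloor$ and $\mu=4$. Then $d\ge1/(4\varepsilon)\ge1/(4\ell)$.

In both cases,

$$d\varepsilon<(1-1/\mu)^2,\qquad\frac d{2\log\mu}\ge\frac1{12\ell}.\tag{14}$$

*The instance.* Let $J:=\lfloor\log\log\Gamma/(2\log\mu)\rfloor$, and set

$$g_j:=\mu^{2j-1},\qquad b_j:=\mu^{2j},\qquad S_j:=\mu^{-j}.$$

There are $J$ epochs, with $\nu_j=e^{-g_j}$, so the dynamic range is at most $\Gamma$. Their lengths are $L_j=S_j-S_{j+1}$ for $j<J$, and $L_J=S_J$. A single burst may use all epochs. Its size is

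$$G:=\sum_{i>j}L_i(g_i+b_j).\tag{15}$$

This value is the same for all $0\le j<J$, because $L_j(g_j+b_{j-1})=S_{j+1}(b_j-b_{j-1})$ for $1\le j<J$.

Put $\eta:=J^2$. Fix $j$ with $\sqrt J\le j<J$, fix $b\in[b_{j-1}+\eta,\,b_j]$, and let $\rho=e^b$. Write $S:=S_{j+1}$ and

$$\tau(\beta):=S\,\frac{g_j+b_j}{g_j+\beta}.$$

All $o(1)$ terms below refer to $J\to\infty$. They are uniform in $j$ and $b$, since $\eta/g_j\to0$ uniformly.

*A good schedule.* Let $\beta:=b-\eta\in[b_{j-1},b_j]$. Transmit at rate $g_i+\beta$ throughout every epoch $i>j$. By (15), $S(b_j-\beta)$ nats remain. Send them in epoch $j$ at rate $g_j+\beta$. They fit because $\beta\ge b_{j-1}$. The on-time is $\tau(\beta)\le1$ and the transmit-power is below $e^\beta$. Hence

$$E^*_\rho\le(1+e^{-\eta})\rho\,\tau(b-\eta)=(1+o(1))\rho\,\tau(b+\eta).\tag{16}$$

*Near-optimal departures.* For a departure with average rates $x_i$, define its *height* $H:=\max_i(x_i-g_i)$. The height does not depend on $\rho$.

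Suppose that $E_\rho(\Phi)\le(1+\varepsilon)E_\rho^*$. By (16), this energy is at most $4\rho$. Counting only radiated energy gives $L_i(e^{x_i-g_i}-1)\le4e^b$ for every $i$. Since $L_i\ge\mu^{-J}$, for large $J$ we get

$$H\le\bar b:=b+\eta.$$

Let $\Delta:=\sum_{i>j}L_i(g_i+\bar b-x_i)$. Its terms are non-negative, and $\Delta\ge S(\bar b-H)$. By (15), the epochs $i\le j$ carry $S(b_j-\bar b)+\Delta$ nats. By (12), a nat in epoch $i$ costs at least $\rho/(g_i+\bar b)$. Therefore

$$
\begin{aligned}
\frac{E_\rho(\Phi)}\rho&\ge S-\frac\Delta{g_{j+1}+\bar b}+\frac{S(b_j-\bar b)+\Delta}{g_j+\bar b}\\
&=\tau(\bar b)\Big[1+\frac{(\mu-1)\Delta}{S(g_{j+1}+\bar b)}\Big]\ge\tau(\bar b)\Big[1+\frac{(\mu-1)(\bar b-H)}{(\mu+1)b_j+\eta}\Big].
\end{aligned}
$$

The equality uses $g_{j+1}-g_j=(\mu-1)(g_j+b_j)$. Comparison with (16) yields

$$\bar b-H\le\Big(\varepsilon\frac{\mu+1}{\mu-1}+o(1)\Big)b_j.$$

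By (14), $\theta:=(1-\mu^{-2})/d$ is strictly larger than $\varepsilon(\mu+1)/(\mu-1)$. For large $J$, it follows that

$$H-\eta\in(b-\theta b_j,\ b].\tag{17}$$

*Counting.* Take $b=(1-k\theta)b_j$ for $k=0,\dots,d-1$. These values are at least $b_{j-1}+\theta b_j$, so they are allowed for large $J$. Their intervals in (17) partition $(b_{j-1},b_j]$. Intervals for distinct pairs $(j,k)$ are thus disjoint, and each pair needs its own departure. Every portfolio has at least $d(J-\sqrt J-1)$ members, and (14) completes the proof. ∎

### E. Proof of the Lower Bound in Theorem 4

Let $b\to\infty$ and $g:=b^2$. Epoch 1 has length one and $M$ modes of noise level $e^{-g}$. Epoch 2 has length $Mb$ and one mode of noise level one. A single burst of size $G=M(g+b)$ may use both.

Sending $Mg$ nats in epoch 1 and the rest in epoch 2 shows that $E_0^*\le3Mb$. A departure with $E_0(\Phi)\le(M+1)E_0^*$ must then satisfy

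$$M(e^{\Phi_1/M-g}-1)\le3M(M+1)b.$$

Thus $\Phi_1\le M(g+\eta)$, where $\eta:=\log(1+3(M+1)b)$.

Now let $\rho=be^b$. Sending everything in epoch 1 gives $E_\rho^*\le\rho+Me^b=(1+o(1))\rho$. By (12), a nat costs at least $\rho/\log\rho$ in epoch 2. In epoch 1, it costs at least $w_{ee}(e^{-g},\rho/M)\ge\rho/(M(g+\log\rho))$. The resulting lower bound on the energy decreases in $\Phi_1$, so

$$\frac{E_\rho(\Phi)}\rho\ge\frac{g+\eta}{g+\log\rho}+\frac{M(b-\eta)}{\log\rho}\longrightarrow1+M.$$

For large $b$, no departure is therefore within a factor $c<M+1$ at both circuit powers. ∎

### F. Proof of Theorem 5

**Upper bound.** Estimate (13) remains valid, because speeding up a transmission only frees time. We also have $E^*_\rho\ge E_0^*$ and $E^*_\rho\ge Gw_{ee}(\nu_{\min},\rho)$.

Suppose that $0<\rho\le\Gamma^2\nu_{\min}$. Since $w_{ee}(\nu,\rho)/\rho$ is non-increasing in $\rho$, (12) gives $E_\rho^*\ge\rho G/(2\log\Gamma)$. Taking $k=\log\log\Gamma$ in (13) proves the claim.

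Suppose that $\rho>\Gamma^2\nu_{\min}$. In the ideal schedule, keep the transmissions with power at least $\rho$. Together they consume at most $2E_0^*$. Speed up the others to power $\rho$. By (12), each of their nats costs at most

$$\frac{2\rho}{\log(\rho/\nu_{\max})}\le\frac{4\rho}{\log(\rho/\nu_{\min})}\le4w_{ee}(\nu_{\min},\rho).$$

The total is at most $6E_\rho^*$, and $6<3e\le3\log\Gamma/\log\log\Gamma$.

**Lower bound.** Let $g$ be large, and take two epochs of lengths $1$ and $g$, both available for all data.

- Receiver A needs $g$ nats and has noise levels $(e^{-g},1)$.
- Receiver B needs $2\log g$ nats and has noise levels $(1,g^3)$.

The dynamic range is $\Gamma=g^3e^g$.

Serving B in epoch 1 and A in epoch 2 gives $E_0^*\le g^2+2g$. For $\rho=g^4$, serving A throughout epoch 1 and B at rate $\log g$ in epoch 2 gives $E_\rho^*\le6\rho$.

If a departure sends at least $g/4$ nats to A in epoch 2, then (12) gives $E_\rho(\Phi)\ge\rho g/(16\log g)$. Its loss at $\rho=g^4$ is $\Omega(g/\log g)$.

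Otherwise, it sends at least $3g/4$ nats to A in epoch 1. If A receives at most half of that epoch, the radiated energy is at least $(e^{g/2}-1)/2$. If A receives more, B has less than half of the epoch. Then either B gets at least $\frac32\log g$ nats in epoch 1, costing at least $(g^3-1)/2$, or it gets at least $\frac12\log g$ nats in epoch 2, costing at least $\frac12g^3\log g$. In each of these cases, the loss at zero circuit power is $\Omega(g)$.

Since $\log\Gamma\sim g$, every departure loses a factor $\Omega(\log\Gamma/\log\log\Gamma)$ at one of the two circuit powers. ∎

## References

[1] Z. Nan, T. Chen, X. Wang, and W. Ni, "Energy-efficient transmission schedule for delay-limited bursty data arrivals under non-ideal circuit power consumption," arXiv:1403.4597, 2014.

[2] E. Uysal-Biyikoglu, B. Prabhakar, and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Netw.*, vol. 10, no. 4, pp. 487–499, 2002.

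[3] M. Zafer and E. Modiano, "A calculus approach to minimum energy transmission policies with quality of service guarantees," in *Proc. INFOCOM*, 2005.

[4] X. Wang and Z. Li, "Energy-efficient transmissions of bursty data packets with strict deadlines over time-varying wireless channels," *IEEE Trans. Wireless Commun.*, vol. 12, no. 5, pp. 2533–2543, 2013.

[5] P. Youssef-Massaad, L. Zheng, and M. Médard, "Bursty transmission and glue pouring: On wireless channels with overhead costs," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, 2008.

[6] J. Xu and R. Zhang, "Throughput optimal policies for energy harvesting wireless transmitters with non-ideal circuit power," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 2, 2014.

[7] O. Orhan, D. Gündüz, and E. Erkip, "Energy harvesting broadband communication systems with processing energy cost," arXiv:1312.0054.

[8] F. Rottenberg, "Information-theoretic study of time-domain energy-saving techniques in radio access," arXiv:2303.17898.

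[9] A. F. Veinott, Jr., "Least d-majorized network flows with inventory and statistical applications," *Management Science*, vol. 17, no. 9, 1971.

[10] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "On a reduction for a class of resource allocation problems," arXiv:2008.11829.

[11] W. Yu and J. M. Cioffi, "Constant-power waterfilling: Performance bound and low-complexity implementation," *IEEE Trans. Commun.*, vol. 54, no. 1, 2006.

[12] A. Goel and D. Estrin, "Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk," in *Proc. SODA*, 2003.

[13] S. Gupta, J. Moondra, and M. Singh, "Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees," arXiv:2311.03230.

[14] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*, Prentice Hall, 1993.
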